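# The Quantum Capacity of Memories With Stuck-At Defects at High and Low Defect Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a memory of $d$-level quantum cells, each of which fails with probability $p$ and is then stuck at a basis state. The writer learns the defects before encoding, the reader does not, and they share no entanglement. For uniformly distributed stuck values, we determine the quantum capacity exactly in two regimes. For qubits, it equals $1-h_2(p/2)$ if $p\le 10^{-3}$. It equals $1-r$, where $r+r\,h_2(p/r)=p+h_2(p)$, if $p\ge 0.29$. Between these regimes, we only locate it to within $0.01$ qubit per cell. The second formula extends to every $d$, for $p$ above a threshold that is exponentially small in $d$. It also extends to action-dependent memories, in which the stuck value is a noisy copy of a first write, provided that the actions may adapt to past defects. If the copying noise is non-uniform and has full support, adaptivity increases the quantum capacity by a factor that is unbounded as $p\to1$.

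## I. Introduction

Coding with non-causal channel side information (CSI) began with a question about defective memories. Kuznetsov and Tsybakov [1] showed that if a fraction $p$ of the cells is stuck, then a writer who knows the defects can store $1-p$ bits per cell. The reader's ignorance costs nothing. This example led to the Gel'fand-Pinsker theorem [2], [3]. Weissman [4] later allowed the writer to influence the channel state through an action, such as a first pass of writing.

Korenberg and Pereg [5] introduced the quantum action-dependent channel and derived rates for classical messages. They left open the quantum capacity, and asked for classes of channels with a single-letter capacity formula. The storage of qubits in a defective memory had already been raised by Dupuis [6], who solved the entanglement-assisted problem and gave a lower bound without assistance.

The unassisted problem has two difficulties. Coherent information is not additive. In addition, the input to each cell may depend on the entire defect pattern, so the output is not produced by a tensor power of a fixed channel. Additivity theorems for ordinary channels therefore do not apply.

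In this paper, we determine the unassisted quantum capacity of the stuck-at memory at high and low defect rates. For qubits with uniform stuck values,

$$
Q_2(p)=\begin{cases}1-h_2(p/2), & p\le10^{-3},\\[2pt] 1-r,\quad\text{where } r+r\,h_2(p/r)=p+h_2(p), & p\ge0.29 .\end{cases}\tag{1}
$$

Both values are below $1-p$, so the reader's ignorance has a cost for quantum information. The two regimes use different codes. When defects are rare, the writer masks them coherently, and the reader corrects the remaining phase errors. When they are frequent, the writer covers them with a classical codeword from which the reader can locate the data. For larger cells, the second formula covers most of the range: $p\ge0.0063$ for $d=8$, and $p\ge3.4\cdot10^{-6}$ for $d=16$.

At high defect rates, we also solve the action-dependent memory with adaptive actions. Adaptivity does not increase the capacity of a classical action-dependent channel [7]. We show that it can increase the quantum capacity by an unbounded factor.

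Our main contribution is in the converse proofs. They rest on a sharp tradeoff between the coherence that a cell carries and the extent to which its defect can be hidden.

Sections II and III give the notation and the model, and Section IV reviews earlier work. Section V states the results, and Section VI specializes them to qubits. The codes are constructed in Section VII, and the converses are proved in Sections VIII–X. Section XI lists open problems. The key lemmas are proved in Appendices A–D.

## II. Notation and Basic Definitions

### A. Information Measures

All systems are finite-dimensional. For positive operators, not necessarily normalized, we write $H(X)=-\operatorname{Tr}X\log X$ and $D(X\|Y)=\operatorname{Tr}X(\log X-\log Y)$. The coherent information is $I(R\rangle B)=H(B)-H(RB)$. The binary entropy and divergence are $h_2$ and $d_2$.

For a Hermitian operator, $X_+$ is its positive part, and $\{X>Y\}$ is the projector onto the support of $(X-Y)_+$. Logarithms are to base 2 up to Section VII. They are natural from Section VIII on.

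### B. Cell Pairs

A cell has the basis $\{|z\rangle: z\in\mathbb Z_d\}$, and $\Delta$ denotes the pinching of the cell in this basis. For $X$ on $\mathbb C^d\otimes\mathcal H_W$, let $X_z=\langle z|X|z\rangle$.

**Definition 1.** A *cell pair* consists of operators $X,Y\ge0$ on $\mathbb C^d\otimes\mathcal H_W$ with $\Delta Y=Y$, where $W$ is an arbitrary system. We define

$$
\begin{aligned}
\alpha(X,Y)&=H(\Delta X+Y)-H(X+Y)=D(X+Y\,\|\,\Delta X+Y),\\
\beta(X,Y)&=H(X)+H(Y)-H(X+Y).
\end{aligned}
$$

Both functions are continuous and homogeneous of degree one. Below, $X$ is the part of a state in which the cell works, and $Y$ is the part in which it is stuck. Then $\alpha$ measures the coherence of the cell, and $\beta$ is the uncertainty about the defect given the cell and $W$.

## III. Action-Dependent Coding

Fix $p\in(0,1)$ and a distribution $\nu$ on $\mathbb Z_d$. The state of a cell is $S\in\mathbb Z_d\cup\{*\}$, where $*$ indicates a working cell. Alice's action $g\in\mathbb Z_d$ is a first write, and a failing cell is stuck at a noisy copy of it:

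$$
P(*|g)=1-p,\qquad P(s|g)=p\,\nu(s-g)\quad\text{for } s\in\mathbb Z_d .
$$

For every $g$, this distribution has the entropy

$$
\mathsf H=h_2(p)+pH(\nu).
$$

In the formalism of [5], the action isometry and the channel are

$$
\begin{aligned}
T_{G\to SS_0}|g\rangle&=\sum_s\sqrt{P(s|g)}\;|s\rangle_S\,|s,g\rangle_{S_0},\\
\mathcal N_{SA\to B}(\rho)&=\langle*|\rho|*\rangle_S+\sum_{s\in\mathbb Z_d}\operatorname{Tr}\big[\langle s|\rho|s\rangle_S\big]\,|s\rangle\langle s|_B .
\end{aligned}
$$

Alice receives $S_0$. A working cell stores her second write $A$ perfectly, and a stuck cell ignores it.

**Definition 2.** In a $(K,n,\varepsilon)$ code, Alice holds a $K$-dimensional message that is maximally entangled with a reference $R$. She prepares $G^n$, keeping any quantum memory she wishes, receives $S_0^n$, and prepares $A^n$. Bob decodes from $B^n$ alone, with entanglement fidelity at least $1-\varepsilon$. In an *adaptive* code, Alice may prepare $G_i$ after receiving $S_{0,1},\ldots,S_{0,i-1}$.

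**Definition 3.** The quantum capacity $Q_{\text{n-c}}$ with non-causal CSI is the supremum of the asymptotic rates $\frac1n\log K$ of codes with $\varepsilon\to0$. The capacity $Q_{\text{ad}}$ is defined in the same way for adaptive codes.

*Remark 1.* If $\nu$ is uniform, then $T$ returns $G$ to Alice unchanged and draws $S$ independently. Actions are then irrelevant, and the model is the quantum Kuznetsov-Tsybakov memory. We denote the common value of the two capacities by $Q_d(p)$.

## IV. Related Work

### A. Without Side Information

The quantum capacity of a channel is its regularized coherent information (see [8]), and it is uncomputable in general [9]. It is single-letter for degradable channels [10] and, by a recent theorem of Bhalerao et al. [11], for all channels with sufficiently low noise. The latter result applies to our memory when Alice does not know the defects. It gives no upper bound when she does.

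### B. With Side Information

Dupuis [6] expressed the entanglement-assisted quantum capacity as a supremum over a quantum auxiliary system of unbounded dimension. He also showed that coherent information yields achievable rates without assistance. Korenberg and Pereg [5] gave a regularized formula for classical messages with actions and non-causal CSI. To our knowledge, the unassisted quantum capacity of the stuck-at memory was not known for any $p\in(0,1)$.

For classical channels, Kittichokechai, Oechtering and Skoglund [12] found that an additional constraint appears in Weissman's problem when the receiver must recover the channel input. The loss of non-adaptive codes in Theorem 3 has a similar origin.

### C. Techniques

Our codes adapt coset coding for defects [13] and Gel'fand-Pinsker coding with actions [2], [4]. The converses use Frenkel's integral formula [14] and its layer-cake forms [15]–[17], which we rederive in Appendix A.

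The induction in Section IX conditions on block labels, as in the recent additivity proofs for amplitude damping and phase-covariant channels [18], [19]. Those works bound $H(X+Y)-H(\Delta X)-H(Y)$ in terms of block traces. Lemma 6 must also account for the correlations of a cell with the states and outputs of the other cells.

## V. Main Results

The function $r\log d+r\,h_2(p/r)$ is strictly increasing on $[p,1]$ and exceeds $\mathsf H$ at $r=1$. Define

$$
r^*=\min\{r\in[p,1]:\ r\log d+r\,h_2(p/r)\ge\mathsf H\}.\tag{2}
$$

For $y\in(0,1)$, let $\ell_y=\log_d\frac1{1-y}$. We call $y$ *admissible* if $(d,y)=(2,\frac12)$, or if

$$
\log\Big(1+\frac{y}{d(1-y)}\Big)\le\ell_y\log\frac1{1-y+y/d}.\tag{3}
$$

The right side minus the left side tends to $\log d$ as $y\to1$, so admissible values exist for every $d$.

**Theorem 1 (Frequent defects).** *For all $d$, $p$ and $\nu$,*

$$
Q_{\text{ad}}\ge(1-r^*)\log d .
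$$

*Equality holds whenever, for some admissible $y_0$,*

$$
\frac{h_2(p)}p+H(\nu)\le\frac{\log d+h_2(y_0)}{y_0}.\tag{4}
$$

*In particular, $Q_d(p)=(1-r^*)\log d$ if $\nu$ is uniform and (4) holds.*

Condition (4) holds for every $\nu$ in the following ranges.

| $d$ | 2 | 3 | 4 | 8 | 16 | any $d\ge11$ |
|---|---|---|---|---|---|---|
| $y_0$ | $1/2$ | $3/5$ | $1/2$ | $1/3$ | $1/5$ | $\frac{2\ln d}{d-1}$ |
| $p\ge$ | $0.29$ | $0.35$ | $0.16$ | $0.0063$ | $3.4\cdot10^{-6}$ | $d\,e^{(3-d)/2}$ |

The formula can be read as follows. Alice freezes a fraction $r$ of the cells, including all stuck cells, at classical values. Describing her choice costs $\mathsf H-r\,h_2(p/r)$ bits per cell, and the frozen cells can hold $r\log d$ bits per cell. At $r=r^*$, they are just able to hold their own description. The other cells store the quantum message.

**Theorem 2 (Rare defects).** *Let $d$ be a prime power, let $\nu$ be uniform, and set $p'=p(1-1/d)$. For all $p$,*

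$$
Q_d(p)\ge\log d-h_2(p')-p'\log(d-1).\tag{5}
$$

*Equality holds for all sufficiently small $p$, depending on $d$. For $d=2$, it holds for all $p\le10^{-3}$.*

**Theorem 3 (Adaptive actions).** *Suppose that $\nu$ is not uniform and that $\nu_{\min}=\min_z\nu(z)>0$. For all $p$ sufficiently close to $1$,*

$$
Q_{\text{ad}}=(1-p)\log d,\qquad Q_{\text{n-c}}\le\frac{\log(1/\nu_{\min})}{\log\big(d/(1-p)\big)}\;Q_{\text{ad}} .
$$

In this range, adaptive actions are as good as revealing the defects to Bob. The bound on $Q_{\text{n-c}}$ allows arbitrary entangled actions.

## VI. The Qubit Memory

**Corollary 4.** *The capacity $Q_2(p)$ satisfies (1). For every $p$,*

$$
\max\{1-h_2(p/2),\ 1-r^*\}\le Q_2(p)\le1-\tfrac12\big(p+h_2(p)\big),
$$

*and the two sides differ by less than $0.01$ for $p\le0.29$.*

*Proof.* Theorems 1 and 2 give (1) and the lower bounds. The upper bound follows from (6), (7) and (10) below, with $y=\frac12$.

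Its distance from the first lower bound is $h_2(p/2)-\frac12(p+h_2(p))$. This has the derivative $\frac12\log\frac{2-p}{2-2p}>0$ and is below $0.006$ at $p=0.17$. Its distance from the second is $\frac12r^*(1-h_2(p/r^*))$. For $0.17\le p\le0.29$, (2) gives $0.4\le p/r^*\le0.6$ and $r^*<0.6$, so this distance is below $0.009$. ∎

If only Bob knows the defects, the memory is an erasure channel, with capacity $\max\{0,1-2p\}$ [8]. By (1), it is better to inform Bob when $p\le10^{-3}$, and better to inform Alice when $p\ge0.29$. For example, $Q_2(\frac12)\approx0.226$, and $Q_2(p)>0$ for every $p<1$.

## VII. Code Construction

### A. Covering the Defects

Fix $r\in(r^*,1)$. Let $G$ be uniform, and let $N\sim\nu$ be independent of it. Set $U=G+N$ with probability $r$, and $U=*$ otherwise. If $U\ne*$, set $S=U$ with probability $p/r$. In all other cases, set $S=*$. Then $S$ follows $P(s|g)$, and we can choose $\tau$ and $\eta\in(0,1-r)$ such that

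$$
I(U;S|G)=\mathsf H-r\,h_2(p/r)<\tau<(r-\eta)\log d .
$$

*Codebook.* We use $L$ blocks of $n$ cells, with an independent codebook for each block. Draw $2^{n\tau}$ uniform sequences $g^n(m)$. For each $m$, draw $2^{n\tau}$ sequences $u^n(m,m')$ from $P_{U|G}$ given $g^n(m)$.

*Encoder.* Let $m_0=1$. In block $b$, Alice takes the action $g^n(m_{b-1})$ and measures the states $s^n$. She chooses $m_b$ so that $u^n(m_{b-1},m_b)$ is jointly typical with these two sequences. By the covering lemma [20], she succeeds with probability tending to one.

On success, $u_i=s_i$ at every stuck cell, and the fraction of cells with $u_i\ne*$ is within $\eta$ of $r$. Alice writes $|u_i\rangle$ into these cells. She writes message qudits into the first $\lfloor n(1-r-\eta)\rfloor$ of the remaining cells, and $|0\rangle$ into the rest.

Finally, she stores $m_L$ in $O(n)$ additional cells with an ordinary classical code. This is possible because, under a constant action and without CSI, a cell has positive classical capacity.

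*Decoder.* Consider first a classical decoder that sees the basis values of all cells. It recovers $m_L$ and works backward. Given $m_b$, it looks for a unique $m$ such that $u^n(m,m_b)$ has at least $n(r-\eta)$ entries different from $*$, and all these entries agree with block $b$.

The true index passes this test. For any other $m$, the sequence $u^n(m,m_b)$ is independent of the block, and its entries other than $*$ are uniform. The probability that some wrong index passes is thus at most $2^{n\tau}d^{-n(r-\eta)}$, which tends to zero. Fix codebooks for which the total probability $\varepsilon_n$ of an encoding or decoding error tends to zero.

Bob performs the projective measurement that reveals only the output of this decoder, and keeps the cells that it designates as message cells. Given the defects and a successful encoding, $R$ and the cells are in a pure state $|\Psi\rangle$. If $\Pi$ is the projector for the correct output, the fidelity is at least $\langle\Psi|\Pi|\Psi\rangle^2$. By convexity, the average fidelity is at least $(1-\varepsilon_n)^2$.

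Letting $n\to\infty$, and then $L\to\infty$, $\eta\to0$ and $r\to r^*$, proves the lower bound in Theorem 1.

### B. Coherent Masking

Let $\nu$ be uniform, and label the basis by the field $\mathbb F_d$. The right side of (5) is the capacity of the classical channel that adds a uniform symbol with probability $p$. Linear codes with syndrome decoding achieve this capacity [21]. Let $M$ be a $k\times n$ generator matrix of such a code, of rank $k$ and with error probability $\varepsilon$. Define

$$
V|x\rangle=d^{-(n-k)/2}\sum_{z:\,Mz=x}|z\rangle .
$$

The range of $V$ is spanned by the Fourier basis vectors labeled by codewords. Dephasing a cell adds a uniform symbol to its Fourier label. Hence, if each cell is dephased with probability $p$, syndrome decoding in the Fourier basis has fidelity at least $1-\varepsilon$.

Suppose that the cells in a set $\mathcal D$ are stuck at the values $s$, and let $\Pi_s$ project them onto $|s\rangle$. If the columns of $M$ outside $\mathcal D$ have rank $k$, then the system $Mz=x$, $z_{\mathcal D}=s$ has $d^{n-k-|\mathcal D|}$ solutions for every $x$. Thus $d^{|\mathcal D|/2}\Pi_sV$ is an isometry, and Alice encodes with it. The memory leaves its output unchanged. Averaging over the uniform $s$ gives

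$$
\sum_s\Pi_sV\rho V^\dagger\Pi_s ,
$$

which is $V\rho V^\dagger$ dephased on $\mathcal D$.

If the rank condition fails, some nonzero codeword is supported in $\mathcal D$, and the classical decoder errs with conditional probability at least $\frac12$. The rank condition therefore fails with probability at most $2\varepsilon$. The overall fidelity is at least $1-3\varepsilon$, which proves (5).

## VIII. Proof of Theorem 1

Achievability was shown in Section VII-A.

### A. Converse Proof

Consider a $(K,n,\varepsilon)$ code, adaptive or not. Nothing acts on $S_i$ until the channel measures it, so we may regard it as measured upon creation. The code produces a state $\rho_{S^nRB^n}$ that is classical on $S^n$, and in which $B_i$ is in the state $|s_i\rangle$ whenever $s_i\ne*$. We call any state with these two properties *consistent*. Let $Z^n$ be the outcome of measuring $B^n$ in the basis.

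Given $S^{i-1}$, the law of $S_i$ is a mixture of the laws $P(\cdot|g)$. Hence $\Pr(S_i\ne*)=p$ and $H(S_i|S^{i-1})\ge\mathsf H$, so that

$$
H(Z^n)-H(S^n)\le n(\log d-\mathsf H).\tag{6}
$$

By data processing, the Fano inequality for coherent information [8], and $H(B^n)\le H(Z^n)$,

$$
(1-2\varepsilon)\log K-\log2\le I(R\rangle B^n)\le\Gamma:=H(Z^n)-H(RB^n).\tag{7}
$$

Write $\rho=\rho_{RB^n}=X_i+Y_i$, where $X_i$ is the contribution of the event $S_i=*$. This is a cell pair for $B_i$, with $W$ consisting of $R$ and all other cells. Denote its two quantities by $\alpha_i$ and $\beta_i$. Different stuck values give orthogonal states, so $\beta_i=H(S_i|RB^n)$.

We bound $\Gamma$ in two ways. First, pinch the cells one at a time. With $\Delta_{<i}=\Delta_1\cdots\Delta_{i-1}$, data processing gives

$$
\Gamma\le H(RZ^n)-H(RB^n)=\sum_iD(\Delta_{<i}\rho\,\|\,\Delta_{<i}\Delta_i\rho)\le\sum_i\alpha_i.\tag{8}
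$$

Second, since $S^n$ is classical, $H(RB^n)\ge I(S^n;RB^n)\ge H(S^n)-\sum_iH(S_i|RB^n)$. Thus,

$$
\Gamma\le H(Z^n)-H(S^n)+\sum_i\beta_i.\tag{9}
$$

A good code therefore needs both $\alpha_i$ and $\beta_i$ to be large. The next lemma, proved in Appendix B, limits this.

**Lemma 5 (Coherence versus concealment).** *Let $y_0$ be admissible and let $y\in[y_0,1)$. Every cell pair satisfies*

$$
\ell_y\,\alpha(X,Y)+\beta(X,Y)\le\operatorname{Tr}X\,\log\frac1{1-y}+\operatorname{Tr}Y\,\log\frac1y .
$$

Adding $\ell_y$ times (8) to (9), we obtain

$$
(1+\ell_y)\Gamma\le H(Z^n)-H(S^n)+n\Big[(1-p)\log\frac1{1-y}+p\log\frac1y\Big].\tag{10}
$$

Suppose that $r^*>p$, and set $y=p/r^*$. Equality holds in (2), that is, $\mathsf H/p=(\log d+h_2(y))/y$. The right side decreases in $y$, so (4) implies $y\ge y_0$. The same equality reads

$$
\mathsf H=r^*\log d+(r^*-p)\log\frac1{1-y}+p\log\frac1y .
$$

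Substituting it into (6) and (10) yields

$$
(1+\ell_y)\Gamma\le n(1-r^*)\Big(\log d+\log\frac1{1-y}\Big)=(1+\ell_y)\,n(1-r^*)\log d .
$$

If $r^*=p$, we use (8) alone. Convexity of the relative entropy gives $\alpha_i\le D(X_i\|\Delta X_i)\le(1-p)\log d$. In both cases $\Gamma\le n(1-r^*)\log d$, and (7) completes the proof. ∎

### B. The Thresholds

Since $H(\nu)\le\log d$ and $h_2(p)/p$ is decreasing, the numerical entries of the table follow by substitution in (3) and (4).

For the last entry, note that the left side of (3) is at most $\frac y{d(1-y)}$, and the right side is at least $\frac y{\log d}\cdot\frac{y(d-1)}d$. Thus $y$ is admissible if $y(1-y)\ge\frac{\log d}{d-1}$. This holds for $y_0=\frac{2\log d}{d-1}$ when $d\ge11$, as then $y_0\le\frac12$. Since $h_2(p)/p\le\log(e/p)$, condition (4) follows from

$$
\log(e/p)\le\Big(\frac1{y_0}-1\Big)\log d=\frac{d-1}2-\log d,
$$

which is equivalent to $p\ge d\,e^{(3-d)/2}$.

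## IX. Proof of Theorem 2

Achievability was shown in Section VII-B. For the converse, set

$$
\mu=\frac1{2d},\qquad\lambda=1-\mu,\qquad\kappa=\frac1d\log\Big(1+\frac{d(1-p)}p\Big)-\mu\log\frac1p .
$$

As $p\to0$, we have $\kappa\to\infty$, and we assume that $\kappa\ge2$. For $w\in(0,1]$ and $v>0$, define

$$
\theta(w,v)=w\log\Big(1+\frac1{wv}\Big)-\mu\log\Big(1+\frac1v\Big)-\kappa,\qquad J(w)=\int_0^\infty\theta(w,v)_+\,dv,
$$

with $J(0)=0$. Let

$$
\omega=\max_{\mathbf w}\Big[\mu H(\mathbf w)+\sum_zw_zJ(w_z)\Big],\tag{11}
$$

where $\mathbf w$ ranges over the distributions on $\mathbb Z_d$. The next two lemmas are proved in Appendices C and D.

**Lemma 6.** *Let $(X,Y)$ be a cell pair, and let $X=\sum_jX^j$ be a finite sum of nonzero positive operators. Put $w^j_z=\operatorname{Tr}X^j_z/\operatorname{Tr}X^j$. Then*

$$
\alpha(X,Y)+\lambda\,\beta(\Delta X,Y)-\lambda\sum_j\operatorname{Tr}X^j\,H(\mathbf w^j)\le\omega\operatorname{Tr}X+\kappa\operatorname{Tr}Y .
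$$

**Lemma 7.** *The uniform distribution attains the maximum in (11) for all sufficiently small $p$. For $d=2$, it does so for all $p\le10^{-3}$.*

We claim that every consistent state, whatever the law of $S^n$, satisfies

$$
F:=\mu H(Z^n)+\lambda H(S^n)-H(RB^n)\le\sum_{i=1}^n\big[\omega\Pr(S_i=*)+\kappa\Pr(S_i\ne*)\big].\tag{12}
$$

We use induction on $n$. For $n=0$, the claim is $-H(R)\le0$.

For $n\ge1$, let $W=RB_2^n$. Conditioning on $(Z_1,S_1)$ leaves a consistent state on $n-1$ cells. The average of $F$ over these conditional states is

$$
\bar F=\mu H(Z_2^n|Z_1S_1)+\lambda H(S_2^n|Z_1S_1)-H(W|Z_1S_1).
$$

By the chain rule and $\mu+\lambda=1$,

$$
\begin{aligned}
F-\bar F&=H(Z_1S_1W)-H(B_1W)-\mu H(S_1|Z^n)-\lambda H(Z_1|S^n)\\
&\le\big[H(Z_1W)-H(B_1W)\big]+\lambda H(S_1|Z_1W)-\lambda H(Z_1|S^n),
\end{aligned}
$$

where the inequality uses $H(S_1|Z^n)\ge H(S_1|Z_1W)$.

Let $(X,Y)$ be the cell pair of the first cell, and let $X^j$ be the contribution of the event $S_1=*$, $S_2^n=j$. The bracket equals $\alpha(X,Y)$, and $H(S_1|Z_1W)=\beta(\Delta X,Y)$. A stuck cell determines $Z_1$, so $H(Z_1|S^n)=\sum_j\operatorname{Tr}X^jH(\mathbf w^j)$. Lemma 6 thus bounds $F-\bar F$ by the term $i=1$ in (12). The induction hypothesis bounds $\bar F$ by the remaining terms, which proves the claim.

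We now evaluate the bound. Let $\varphi(v)=(1+v)\log(1+v)-v\log v$ and $v_0=p/(1-p)$. The function $\theta(1/d,\cdot)$ is decreasing (Appendix D), and it vanishes at $v_0$ by the choice of $\kappa$. By Lemma 7,

$$
\omega=\mu\log d+\varphi(v_0/d)-\mu\varphi(v_0)-\kappa v_0 .
$$

Note that $\Gamma=F+\lambda[H(Z^n)-H(S^n)]$ and $(1-p)\varphi(v_0)=h_2(p)$. By (6) and (12),

$$
\begin{aligned}
\frac\Gamma n&\le(1-p)\omega+p\kappa+\lambda\big[(1-p)\log d-h_2(p)\big]\\
&=(1-p)\log d-h_2(p)+(1-p)\varphi(v_0/d)\\
&=\log d-h_2(p')-p'\log(d-1).
\end{aligned}
$$

Together with (7), this proves the theorem. ∎

## X. Proof of Theorem 3

Since $H(\nu)<\log d$, we have $\mathsf H\le p\log d$ for $p$ close to $1$. Then $r^*=p$ and (4) holds, so $Q_{\text{ad}}=(1-p)\log d$.

For a non-adaptive code, $S^n$ has the law $\sum_{g^n}\pi(g^n)\prod_iP(s_i|g_i)$, where $\pi$ is the diagonal of the action state. We can therefore adjoin a classical variable $\hat G^n\sim\pi$ such that $\hat G^n-S^n-Z^n$ is a Markov chain and $S^n$ follows $\prod_iP(s_i|g_i)$ given $\hat G^n=g^n$. Since $I(\hat G^n;Z^n)\le I(\hat G^n;S^n)$,

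$$
H(Z^n)-H(S^n)\le H(Z^n|\hat G^n)-n\mathsf H .
$$

Given that cell $i$ is stuck, $Z_i-\hat G_i$ has the law $\nu$. Bounding entropy by cross-entropy,

$$
H(Z_i|\hat G_i)\le\mathbb E\log\frac1{\nu(Z_i-\hat G_i)}\le pH(\nu)+(1-p)\log\frac1{\nu_{\min}} .
$$

Hence $H(Z^n)-H(S^n)\le n[(1-p)\log(1/\nu_{\min})-h_2(p)]$.

If $p$ exceeds some admissible $y_0$, we may take $y=p$ in (10). This gives $(1+\ell_p)\Gamma\le n(1-p)\log(1/\nu_{\min})$. As $1+\ell_p=\log(d/(1-p))/\log d$, the theorem follows from (7). ∎

## XI. Summary and Discussion

### A. Summary

For uniform stuck values, we obtained closed-form quantum capacities at high defect rates in every dimension, and at low defect rates in prime-power dimensions. The first formula also holds for action-dependent stuck values when the actions are adaptive. Two properties of the classical theory fail for quantum messages: the reader's ignorance of the defects reduces the capacity, and adaptive actions can increase it.

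### B. Open Problems

We have not determined the capacity between the two regimes, and we do not expect the constant $10^{-3}$ to be optimal. For non-uniform $\nu$, we have only bounded the non-adaptive capacity. Dupuis's original example [6], with cells stuck at $|0\rangle$ and depolarizing noise on the working cells, also remains open, as does the quantum capacity with causal CSI.

## Appendix A: Integral Representations

The identities below are forms of results in [14]–[17].

**Lemma 8.** *Let $X,Y>0$. Put $E(u)=\operatorname{Tr}(X-uY)_+$, $\Pi_v=\{Y>vX\}$, and $\Xi_t=(Y+t)^{-1/2}X(Y+t)^{-1/2}$. Let $g(u)=\int_0^ug'$ with $g'\ge0$, and let $a>0$. Then*

$$
\int_0^\infty\operatorname{Tr}g(\Xi_t)\,dt=\int_0^\infty g'(u)E(u)\,\frac{du}u,\tag{13}
$$

$$
D(X+Y\|Y)-\operatorname{Tr}X=\int_0^\infty\frac{E(u)}{1+u}\,du,\tag{14}
$$

$$
\log(Y+aX)=\log(aX)+\int_0^\infty\frac{\Pi_v}{v+a}\,dv,\tag{15}
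$$

$$
\operatorname{Tr}Y=\int_0^\infty\operatorname{Tr}[X\Pi_v]\,dv,\qquad\beta(X,Y)=\int_0^\infty\operatorname{Tr}[X\Pi_v]\log\Big(1+\frac1v\Big)dv,\tag{16}
$$

$$
\beta(X,Y)=\int_0^\infty\frac{\operatorname{Tr}X-E(u)}{u(1+u)}\,du.\tag{17}
$$

*Proof.* By Sylvester's law of inertia, the number of eigenvalues of $\Xi_t$ above $u$ equals the number of eigenvalues of $X-uY$ above $ut$. Its integral over $t$ is $E(u)/u$, which gives (13).

Take $g(u)=u-\log(1+u)$. Then

$$
\operatorname{Tr}g(\Xi_t)=\operatorname{Tr}X(Y+t)^{-1}-\log\det(X+Y+t)+\log\det(Y+t),
$$

and integration over $t$ gives (14).

Applied to the pair $(Y,aX)$, identity (14) reads

$$
D(Y+aX\|aX)-\operatorname{Tr}Y=\int_0^\infty\frac{\operatorname{Tr}(Y-vX)_+}{v+a}\,dv .
$$

Its gradient with respect to $Y$ is (15). We may differentiate under the integral because the integrand is Lipschitz in $Y$ and vanishes for large $v$, and $Y-vX$ is invertible for all but finitely many $v$.

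Next, $\frac d{dv}\operatorname{Tr}(Y-vX)_+=-\operatorname{Tr}[X\Pi_v]$ almost everywhere. Hence

$$
\int_0^v\operatorname{Tr}[X\Pi_{v'}]\,dv'=\operatorname{Tr}Y-\operatorname{Tr}(Y-vX)_+=v\big(\operatorname{Tr}X-E(1/v)\big),\tag{18}
$$

which gives the first identity in (16). Differentiating $H(Y+sX)$ in $s$ shows that

$$
H(Y)-H(X+Y)=\operatorname{Tr}X+\int_0^1\operatorname{Tr}X\log(Y+sX)\,ds.\tag{19}
$$

Therefore $\beta=\int_0^1\operatorname{Tr}X[\log(Y+sX)-\log(sX)]\,ds$, and (15) gives the second identity in (16). Integrating by parts with (18) and substituting $u=1/v$ gives (17). ∎

## Appendix B: Proof of Lemma 5

Define

$$
\delta_y(X,Y)=\operatorname{Tr}X\log\frac1{1-y}+\operatorname{Tr}Y\log\frac1y-\beta(X,Y).
$$

We must show that $\ell_y\alpha\le\delta_y$. By continuity, we may assume that $X,Y>0$. Let $\mathsf Z=\sum_ze^{2\pi iz/d}|z\rangle\langle z|$. Then $\mathsf Z$ commutes with $Y$, and $\Delta X=\frac1d\sum_{k=0}^{d-1}\mathsf Z^kX\mathsf Z^{-k}$.

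*Step 1: $d=2$ and $y=\frac12$.* Normalize so that $\operatorname{Tr}(X+Y)=1$. Let $V$ denote the cell together with $W$, and introduce two classical bits:

$$
\sigma_{K_1K_2V}=\tfrac12\Big[|00\rangle\langle00|\otimes X+|11\rangle\langle11|\otimes\mathsf ZX\mathsf Z+\big(|01\rangle\langle01|+|10\rangle\langle10|\big)\otimes Y\Big].
$$

Its entropies are

$$
\begin{aligned}
H(K_1V)=H(K_2V)&=\log2+H(X+Y),\\
H(K_1K_2V)&=\log2+H(X)+H(Y),\\
H(V)&=H(\Delta X+Y).
\end{aligned}
$$

By strong subadditivity, $0\le I(K_1;K_2|V)=\log2-\alpha-\beta$, as required.

*Step 2: $y$ satisfies (3).* Write $\ell=\ell_y$ and $c=(1-y)/y$. Let $\bar E(u)=\operatorname{Tr}(\Delta X-uY)_+$ and

$$
E_-(u)=E(u)-\operatorname{Tr}(X-uY)\ge0 .
$$

Splitting (17) at $u=c$ gives

$$
\delta_y=\int_0^c\frac{E_-(u)}{u(1+u)}\,du+\int_c^\infty\frac{E(u)}{u(1+u)}\,du.\tag{20}
$$

As $\log Y$ is block diagonal, $\alpha=D(X+Y\|Y)-D(\Delta X+Y\|Y)$. By (14),

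$$
\alpha=\int_0^\infty\frac{E(u)-\bar E(u)}{1+u}\,du.\tag{21}
$$

For $u<c$, we use $\bar E(u)\ge\operatorname{Tr}(X-uY)$, that is, $E-\bar E\le E_-$.

For $u>c$, we use Rotfel'd's inequality [22]: if $g$ is convex with $g(0)=0$ and $A_k\ge0$, then $\operatorname{Tr}g(\sum_kA_k)\ge\sum_k\operatorname{Tr}g(A_k)$. (The sum has the same nonzero spectrum as the block matrix $(A_j^{1/2}A_k^{1/2})_{j,k}$, whose pinching is $\bigoplus_kA_k$.) Take the convex function with $g'(u)=\frac u{1+u}\mathbf 1[u>c]$, and take $A_k=\frac1d\mathsf Z^k\Xi_t\mathsf Z^{-k}$. This gives $\operatorname{Tr}g(\Delta\Xi_t)\ge d\operatorname{Tr}g(\Xi_t/d)$.

Here $\Delta\Xi_t$ is the operator $\Xi_t$ of the pair $(\Delta X,Y)$. Applying (13) to both sides,

$$
\int_c^\infty\frac{\bar E(u)}{1+u}\,du\ge\int_{dc}^\infty\frac{E(u)}{d+u}\,du .
$$

Combining these bounds with (20) and (21),

$$
\delta_y-\ell\alpha\ge\int_0^c\frac{1/u-\ell}{1+u}\,E_-(u)\,du+\int_c^\infty\Theta'(u)E(u)\,du,\tag{22}
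$$

where $\Theta(c)=0$ and

$$
(1+u)\,\Theta'(u)=\begin{cases}\dfrac1u-\ell,&c<u<dc,\\[8pt]\dfrac1u-\dfrac{\ell(d-1)}{d+u},&u>dc.\end{cases}
$$

Since $\ell\log d=\log(1+1/c)$, integration gives $\Theta(\infty)=0$ and

$$
\Theta(dc)=\ell\log\frac{d(1+c)}{1+dc}-\log\Big(1+\frac1{dc}\Big).
$$

Condition (3) says exactly that $\Theta(dc)\ge0$. On each of the two intervals, $\Theta'$ can only change sign from positive to negative, and $\Theta$ is nonnegative at the endpoints. Thus $\Theta\ge0$ throughout.

In particular $\Theta'(c^+)\ge0$, that is, $1/c\ge\ell$. So the first integral in (22) is nonnegative. The second equals $-\int_c^\infty\Theta E'\,du$, which is nonnegative because $E$ is nonincreasing.

*Step 3: from an admissible $y_0$ to $y>y_0$.* Let $t=y_0/y$, and consider the cell pair $(\tilde X,\tilde Y)=(X+(1-t)Y,\ tY)$. It has the same value of $\alpha$ as $(X,Y)$. By Steps 1 and 2, $\alpha\le\delta_{y_0}(\tilde X,\tilde Y)/\ell_{y_0}$. It remains to show that

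$$
\delta_{y_0}(\tilde X,\tilde Y)/\ell_{y_0}\le\delta_y(X,Y)/\ell_y.\tag{23}
$$

We first reduce this to scalars. The function $E$ is convex on $\mathbb R$, equals $\operatorname{Tr}X-u\operatorname{Tr}Y$ for $u$ below some positive number, and vanishes for large $u$. Hence $E(u)=\int(x-u)_+\,d\pi(x)$ for a positive measure $\pi$ on $(0,\infty)$, with mass $\operatorname{Tr}Y$ and first moment $\operatorname{Tr}X$. The corresponding function for $(\tilde X,\tilde Y)$ is $E(ut-1+t)$. By (17), each side of (23) is the $\pi$-integral of its value at the scalar pair $(x,1)$.

By homogeneity, it suffices to take the scalars $X=1-yu$ and $Y=yu$, with $u\in[0,1/y]$. Then (23) reads $f_y(u)\ge f_{y_0}(u)$, where

$$
f_y(u)=\frac{d_2(yu\|y)}{\ell_y},\qquad f_y''(u)=\frac{y}{\ell_y\,u(1-yu)} .
$$

Let $f=f_y-f_{y_0}$. We have $f(0)=f(1)=f'(1)=0$, so $f''(u_0)=0$ for some $u_0\in(0,1)$ by Rolle's theorem. The ratio $f_y''/f_{y_0}''$ is strictly increasing. Hence $f$ is concave on $[0,u_0]$ and convex on $[u_0,1/y]$.

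On the second interval, $f\ge0$ because $f(1)=f'(1)=0$. On the first, $f\ge0$ because it is nonnegative at both endpoints. ∎

## Appendix C: Proof of Lemma 6

By continuity, assume that $Y>0$ and that every $X^j>0$. Applying (19) to $X$ and to $\Delta X$ gives

$$
\alpha(X,Y)=\sum_j\int_0^1\operatorname{Tr}X^j\big[\log(Y+sX)-\log(Y+s\,\Delta X)\big]ds .
$$

For any distribution $\mathbf w$ with positive entries, the Cauchy-Schwarz inequality gives $X\le\bigoplus_zX_z/w_z$. In the $j$th term, we use this with $\mathbf w=\mathbf w^j$. By operator monotonicity of the logarithm,

$$
\alpha(X,Y)\le\sum_{j,z}\int_0^1\operatorname{Tr}X_z^j\big[\log(Y_z+sX_z/w^j_z)-\log(Y_z+sX_z)\big]ds .
$$

Let $\Pi_{z,v}=\{Y_z>vX_z\}$. By (15), the integral of the bracket over $s$, with $w=w_z^j$, equals

$$
\log\frac1w+\int_0^\infty\Pi_{z,v}\Big[w\log\Big(1+\frac1{wv}\Big)-\log\Big(1+\frac1v\Big)\Big]dv .
$$

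Now express $\beta(\Delta X,Y)=\sum_z\beta(X_z,Y_z)$ and $\operatorname{Tr}Y=\sum_z\operatorname{Tr}Y_z$ by (16), and write $X_z=\sum_jX_z^j$. We obtain

$$
\begin{aligned}
\alpha(X,Y)+\lambda\beta(\Delta X,Y)-\kappa\operatorname{Tr}Y
&\le\sum_{j,z}\Big[\operatorname{Tr}X^j_z\log\frac1{w_z^j}+\int_0^\infty\operatorname{Tr}[X_z^j\Pi_{z,v}]\,\theta(w_z^j,v)\,dv\Big]\\
&\le\sum_j\operatorname{Tr}X^j\Big[H(\mathbf w^j)+\sum_zw_z^jJ(w_z^j)\Big],
\end{aligned}
$$

since $0\le\operatorname{Tr}[X_z^j\Pi_{z,v}]\le\operatorname{Tr}X_z^j$. Subtracting $\lambda\sum_j\operatorname{Tr}X^jH(\mathbf w^j)$ and using (11) completes the proof. ∎

## Appendix D: Proof of Lemma 7

The objective in (11) is symmetric, so it suffices to show that it is concave.

Put $\Lambda=\log(1+\frac1{wv})$. Direct computation, together with $\log(1+1/v)\ge\Lambda+\log w$, gives

$$
\partial_w\theta=\Lambda-1+e^{-\Lambda}>0,\qquad\partial_v\theta\le-\frac{w-\mu}{v(1+wv)},\qquad\theta\le(w-\mu)\Lambda-\mu\log w-\kappa.\tag{24}
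$$

For $w\le\mu$, we have $\theta(w,v)\le\theta(\mu,v)\le1/e-\kappa<0$, so $J(w)=0$.

For $w>\mu$, the function $\theta(w,\cdot)$ decreases from $+\infty$ to $-\kappa$. Its root $v(w)$ increases with $w$. From now on, $\Lambda=\Lambda(w)$ is evaluated at this root. It decreases with $w$, and

$$
\Lambda\ge\Lambda(1)=\kappa/\lambda,\qquad(w-\mu)\Lambda\ge\kappa+\mu\log w.\tag{25}
$$

We have $J=\varphi(wv)-\mu\varphi(v)-\kappa v$ at $v=v(w)$. Hence $J'=v\Lambda=\frac{\Lambda}{w(e^\Lambda-1)}$. This tends to zero as $w\downarrow\mu$, so $J$ is continuously differentiable. Implicit differentiation gives

$$
J''=-\frac v{w(1+wv)}+\frac{(\partial_w\theta)^2}{|\partial_v\theta|}.
$$

By (24),

$$
(wJ)''\le\frac{2\Lambda}{w(e^\Lambda-1)}+\frac{e^{-\Lambda}(\Lambda-1+e^{-\Lambda})^2}{(w-\mu)(1-e^{-\Lambda})^2}.\tag{26}
$$

*General $d$.* By (25), the right side of (26) is $O(\Lambda^3e^{-\Lambda})$ with $\Lambda\ge\kappa$, uniformly in $w$. For small $p$, it is therefore at most $\mu$. Then $-\mu w\log w+wJ(w)$ is concave on $[0,1]$, and so is the objective.

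*The case $d=2$, $p\le10^{-3}$.* Here $\mu=\frac14$ and $\kappa=\frac12\log(2-p)+\frac14\log\frac1p\ge2.07$.

For $w\ge\frac12$, (25) gives $\Lambda\ge2.76$ and $(w-\mu)\Lambda\ge1.89$, hence $w\Lambda\ge2.58$. Then

$$
(wJ)''\le\frac{2\Lambda^2}{2.58\,(e^\Lambda-1)}+\frac{\Lambda(\Lambda-0.93)^2e^{-\Lambda}}{1.89\cdot0.877}\le0.40+0.43 .
$$

The first term is largest at $\Lambda=2.76$. The numerator of the second is largest at the root $\Lambda\approx3.677$ of $\Lambda^2-3.93\Lambda+0.93$, where it is below $0.71$.

For $\frac14<w\le\frac12$, we have $\Lambda\ge\Lambda(\frac12)=\log\frac{2-p}p\ge7.6$ and $(w-\mu)\Lambda\ge1.72$. Then

$$
(wJ)''\le\frac{8\Lambda}{e^\Lambda-1}+\frac{\Lambda^3e^{-\Lambda}}{1.72\,(1-e^{-\Lambda})^2}\le0.16,
$$

as both terms are largest at $\Lambda=7.6$.

The objective is $\frac14h_2(w)+wJ(w)+(1-w)J(1-w)$. It is continuously differentiable on $(0,1)$, and $h_2''\le-4$. For $w\ne\frac14,\frac34$, its second derivative is at most $-1+0.83+0.16<0$. It is therefore concave. ∎
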